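# Sharp Global Iteration Complexity of Federated Learning With Inexact Local Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the worst-case number of global iterations is determined for the distributed approximate Newton algorithm used in wireless federated learning (FL). For losses with condition number $\kappa$, Yang et al. proved that $\frac{2\kappa^3}{1-\eta}\ln\frac1{\epsilon_0}$ global iterations suffice, where $\eta$ and $\epsilon_0$ are the local and global accuracies. For the same algorithm with the standard local step size, we replace the coefficient of $\ln\frac1{\epsilon_0}$ by $\kappa+(1-\sqrt\eta)\kappa^2/16$. When the number $I$ of local iterations is fixed in advance, the leading term, including its constant, cannot be improved by any value of the algorithm's damping parameter. Thus, more accurate local computation makes the worst case slower. We also show that the complexity has a phase transition. The optimal coefficient is asymptotically $\frac{\kappa}{16}\frac{I}{I-1}$ for $4\le I\ll(\ln\kappa)^{2/3}$, and $\frac{\kappa I}{16}$ for $(\ln\kappa)^{2/3}\ll I\ll\kappa$. No similarity between the users' data is assumed.

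## I. Introduction

Wireless devices that take part in FL spend energy on both local computation and transmission. To balance these costs, one must know how the number of global iterations depends on the amount of local computation. Yang et al. [1] studied this question for the distributed approximate Newton (DANE) algorithm [2] without a proximal term. By their Theorem 1, a damping parameter $0<\xi\le1/\kappa$ gives global accuracy $\epsilon_0$ after
$$n\ge\frac{2\kappa^2}{\xi(1-\eta)}\ln\frac1{\epsilon_0}\tag{1}$$
iterations. Their resource allocation uses (1) as a model for the actual number of iterations.

Closely related algorithms have been analyzed in [3]–[10]. The authors in [3] obtained $O(\kappa\ln\frac1{\epsilon_0})$ iterations after adding a large proximal term. The guarantee in [4], for a variant with estimated global gradients, is at best cubic in $\kappa$. A bound of the same type as (1) was recently derived for federated unlearning in [5]. SCAFFOLD [6] and FedLin [7] attain linear dependence on $\kappa$, with coefficient $6\kappa$ in [7], by using local step sizes inversely proportional to $I$. The work in [8] solved performance estimation programs numerically for gradient tracking and found that the gain from local updates saturates. Faster rates under Hessian similarity were established in [9] and [10]. However, these works do not give the worst-case complexity of the algorithm in [1], nor its true dependence on the local accuracy.

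This paper gives a sharp replacement for (1). In particular:

- We derive an upper bound for every $\kappa$ and $I$. It improves (1) by a factor of order at least $\kappa$, and it decreases as $\eta\to1$.
- We show that a few local iterations reduce the number of global iterations by a factor approaching four, relative to gradient descent (GD) with the best constant step size. Six local iterations give the explicit coefficient $\kappa/12+101$.
- We prove lower bounds that match the leading constants on both sides of a transition at $I\asymp(\ln\kappa)^{2/3}$.

These results concern the algorithm of [1] with constant parameters. Other algorithms [3], [11] reach the optimal order $\sqrt\kappa$ [12] up to logarithmic factors, and we do not improve on them.

Section II introduces the model, and Section III states the convergence results. Section IV applies them to energy minimization. Section V evaluates the bounds, and Section VI concludes.

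## II. System Model

A base station (BS) and $K$ users train a common model $w\in\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm.

### A. Computation and Transmission Model

In one global iteration, each user performs $I$ local iterations and uploads a gradient and a model update. For a given resource allocation, let $E^{\rm C}$ be the total energy of one local iteration, and let $E^{\rm T}$ be the total upload energy of one global iteration. Then $n$ global iterations consume $n(IE^{\rm C}+E^{\rm T})$.

### B. FL Model

The goal is to find the minimizer $w^*$ of $F=\frac1K\sum_kF_k$, where $F_k$ is the loss of user $k$. We use the assumptions of [1]:

- A1: Each $F_k$ is $L$-smooth, i.e., $\nabla F_k$ is $L$-Lipschitz.
- A2: Each $F_k$ is $\gamma$-strongly convex.

Let $\kappa=L/\gamma>1$, $g_n=\nabla F(w_n)$, and $\Delta_n=F(w_n)-F(w^*)$. Global accuracy $\epsilon_0\in(0,1)$ means $\Delta_n\le\epsilon_0\Delta_0$. At iteration $n$, the local objective of user $k$ is
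$$G_k(h)=F_k(w_n+h)-\langle\nabla F_k(w_n)-\xi g_n,h\rangle .$$
A point $h$ has local accuracy $\eta$ if $G_k(h)-\min G_k\le\eta\,(G_k(0)-\min G_k)$.

**Algorithm 1** (FL algorithm of [1]). For $n=0,1,\dots$:

1. The BS collects the gradients $\nabla F_k(w_n)$ and broadcasts $g_n$.
2. User $k$ starts from $h_k^0=0$, iterates $h_k^{i+1}=h_k^i-\delta\nabla G_k(h_k^i)$, and uploads its last iterate $h_k$.
3. The BS broadcasts $w_{n+1}=w_n+\frac1K\sum_kh_k$.

We take $\delta=1/L$, which minimizes the local iteration bound in [1, Lemma 1]. Unless stated otherwise, each user performs exactly $I$ local iterations, as in the time and energy model of [1]. Define
$$m=\sum_{i=0}^{I-2}\Big(1-\frac1\kappa\Big)^i=\kappa\Big(1-\Big(1-\frac1\kappa\Big)^{I-1}\Big).\tag{2}$$
Then $(1-e^{-1})\min\{I-1,\kappa\}\le m\le\min\{I-1,\kappa\}$.

For given $\kappa$ and $I$, let $N(\xi,\epsilon_0)$ be the smallest $n$ that gives accuracy $\epsilon_0$ for all $K$, $d$, $w_0$, and all losses satisfying A1 and A2. The best possible coefficient in a bound such as (1) is
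$$a^*(\kappa,I)=\limsup_{\epsilon_0\to0}\ \inf_{\xi>0}\frac{N(\xi,\epsilon_0)}{\ln(1/\epsilon_0)}.$$

## III. Number of Global Iterations

Our main result is the following.

**Theorem 1.** *As $\kappa\to\infty$,*
$$a^*(\kappa,I)=(1+o(1))\,\frac{\kappa}{16}\times\begin{cases}\dfrac{I}{I-1},&4\le I=o\big((\ln\kappa)^{2/3}\big),\\[2mm] m,& I/(\ln\kappa)^{2/3}\to\infty.\end{cases}\tag{3}$$
*Moreover, there are absolute constants $c,C>0$ such that, for $\kappa\ge C$, we have $a^*=\Theta(\kappa)$ when $2\le I\le c(\ln\kappa)^{2/3}$, and $a^*=\Theta(\kappa\min\{I,\kappa\})$ when $I\ge C(\ln\kappa)^{2/3}$.*

From Theorem 1, multiplying $I$ by a constant can increase the complexity by an unbounded factor, of order $(\ln\kappa)^{2/3}$. We deduce the theorem from three bounds that hold at finite accuracy.

### A. Upper Bound for Any Number of Local Iterations

**Theorem 2.** *Suppose that each user performs between $1$ and $I$ local iterations, where the number may depend on $k$ and $n$. If $0<\xi\le\xi_0:=\min\{1,\frac8{m+4}\}$, then*
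$$\Delta_{n+1}\le\Big(1-\frac{\xi(2-\xi)}{\kappa}\Big)\Delta_n.\tag{4}$$
*For $\xi=\xi_0$, accuracy $\epsilon_0$ is reached whenever $n\ge\kappa(1+\frac m{16})\ln\frac1{\epsilon_0}$.*

*Proof:* Given in Appendix A. □

Under A1 and A2, a gradient step of size $1/L$ multiplies the optimality gap by at most $(1-1/\kappa)^2$ [13]. Hence, local accuracy $\eta\in(0,1)$ is reached within $I_\eta$ steps, where $I_\eta$ is the least integer with $(1-1/\kappa)^{2I_\eta}\le\eta$. For $I=I_\eta$, (2) gives $m\le(1-\sqrt\eta)\kappa$. With $\xi=\xi_0$, it therefore suffices to take
$$n\ge\Big(\kappa+\frac{(1-\sqrt\eta)\kappa^2}{16}\Big)\ln\frac1{\epsilon_0}.\tag{5}$$
This holds whether the users run $I_\eta$ steps or stop as soon as accuracy $\eta$ is reached.

Bound (1) also covers other local solvers. In that generality, a factor $2\kappa$ can be removed directly. For $\xi\le1/\kappa$ and any $h_k$ with accuracy $\eta$,
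$$\xi\big(F(w_n+h_k)-F(w_n)\big)\le\xi\langle g_n,h_k\rangle+\tfrac\gamma2|h_k|^2\le G_k(h_k)-G_k(0)\le-\tfrac{(1-\eta)\xi^2}{2L}|g_n|^2 .$$
Convexity and $|g_n|^2\ge2\gamma\Delta_n$ then give $\Delta_{n+1}\le(1-(1-\eta)\xi/\kappa)\Delta_n$.

### B. Upper Bound for Few Local Iterations

**Theorem 3.** *Algorithm 1 reaches accuracy $\epsilon_0$ in each of the following cases.*

*(i) $I\ge4$, $\varepsilon\in(0,\frac12]$, $\xi=8(1-\varepsilon)(I-1)/I^2$, $\ln\kappa\ge1200\,I^{3/2}/\varepsilon^2$, and*
$$n\ge\frac{1+\varepsilon}{(1-\varepsilon)^2}\cdot\frac{\kappa I}{16(I-1)}\ln\frac e{\epsilon_0}.$$

*(ii) $I=6$, $\xi=1$, $\kappa$ is arbitrary, and $n\ge(\frac\kappa{12}+101)\ln\frac6{\epsilon_0}$.*

*Proof:* Given in Appendix B. □

Part (i) needs an extremely large $\kappa$, and its role is to locate the transition. Part (ii) applies at practical values of $\kappa$. Since Algorithm 1 with $\xi=1$ is FedLin without compression, part (ii) also improves the leading coefficient $6\kappa$ of [7].

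The proof of (i) sums convexity inequalities between distant iterates and bounds the sum in the frequency domain. This device comes from the theory of Zames–Falb multipliers [14], [15]. We combine it with a descent inequality in a moving frame, applied on about $\ln\kappa$ time scales.

### C. Lower Bounds

**Theorem 4.** *Let $I\ge2$.*

*(i) If $\xi>8m/(m+1)^2$, then $N(\xi,\epsilon_0)=\infty$. If $\kappa>8$, then every $\xi>0$ satisfies*
$$N(\xi,\epsilon_0)\ge\Big(\frac{\kappa I}{16(I-1)}-\frac12\Big)\ln\frac1{\epsilon_0}.$$

*(ii) For every $\varepsilon\in(0,\frac1{10})$, there is a constant $C_\varepsilon$ with the following property. If $m\ge C_\varepsilon$, $\xi\le8/m$, and $\xi\ln\kappa\le\sqrt m/C_\varepsilon$, then*
$$N(\xi,\epsilon_0)\ge(1-10\varepsilon)\frac{\kappa}{2\xi}\ln\frac1{\epsilon_0}\qquad\text{for all }\epsilon_0\le\tfrac12 .$$
*Two users suffice for this bound.*

*Proof:* Given in Appendix C. □

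For (ii), we prescribe a trajectory and interpolate losses through it, following [16]. Rotating trajectories were used for the heavy-ball method in [17], and orthogonal sums of spirals were used in [18]. Our construction has one spiral per dyadic time scale and also realizes every local iterate of both users. Its dimension grows with the time horizon.

*Proof of Theorem 1:* The first case of (3) follows from Theorem 3(i), with $\varepsilon$ arbitrarily small, and Theorem 4(i). In the second case, $m^{3/2}/\ln\kappa\to\infty$. Theorem 4(i) excludes $\xi>8/m$. Theorem 4(ii) eventually applies to every $\xi\le8/m$ and gives $a^*\ge(1-10\varepsilon)\kappa m/16$. Theorem 2 gives the matching upper bound. The last assertion follows in the same way, using $\varepsilon=1/2$ in Theorem 3(i), $\varepsilon=1/20$ in Theorem 4(ii), and Theorem 2 for $I\in\{2,3\}$. □

For fixed $\eta\in(0,1)$, Theorem 1 yields
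$$a^*(\kappa,I_\eta)=(1+o(1))\frac{(1-\sqrt\eta)\kappa^2}{16},$$
so the leading term of (5) is exact. If $\xi$ is instead restricted to the range $\xi\le1/\kappa$ of [1], Theorems 2 and 4(ii) give the coefficient $(1+o(1))\kappa/(2\xi)$, whose leading term does not depend on $\eta$. In neither case does the worst-case complexity follow the factor $1/(1-\eta)$ in (1).

## IV. Local Computation for Energy Minimization

The worst-case energy per unit of $\ln(1/\epsilon_0)$ is $\mathcal E(I)=a^*(\kappa,I)(IE^{\rm C}+E^{\rm T})$.

**Theorem 5.** *Fix $E^{\rm C},E^{\rm T}>0$. As $\kappa\to\infty$,*
$$\min_{I\ge4}\mathcal E(I)=(1+o(1))\frac\kappa{16}\min_{I\ge4}\frac{I(IE^{\rm C}+E^{\rm T})}{I-1}.$$
*The minimum on the right is attained by rounding $\max\{4,\,1+\sqrt{1+E^{\rm T}/E^{\rm C}}\}$ up or down. In contrast, $\mathcal E(I_\eta)=\Theta(\kappa^3)$ for every fixed $\eta\in(0,1)$.*

*Proof:* The lower bound in Theorem 4(i) is uniform in $I$, and (3) matches it at every fixed $I\ge4$. With $M=I-1$, the expression minimized on the right equals $ME^{\rm C}+2E^{\rm C}+E^{\rm T}+(E^{\rm C}+E^{\rm T})/M$. This is convex in $M$ and stationary at $M=\sqrt{1+E^{\rm T}/E^{\rm C}}$. Finally, $I_\eta=\Theta(\kappa)$ and $a^*(\kappa,I_\eta)=\Theta(\kappa^2)$. □

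## V. Numerical Results

The table evaluates the guarantees at $\kappa=10^4$ and $\epsilon_0=10^{-3}$. Its entries come from the formulas, not from simulations.

| Guarantee | Parameters | Global iterations |
|---|---|---|
| Bound (1), from [1] | $\eta=1/2$, $\xi=1/\kappa$ | $2.8\times10^{13}$ |
| Bound (5) | $\eta=1/2$, $\xi=\xi_0$ | $1.3\times10^{7}$ |
| FedLin [7] | $\delta=1/(6LI)$ | $4.1\times10^{5}$ |
| GD [13] | step size $2/(L+\gamma)$ | $1.7\times10^{4}$ |
| Theorem 3(ii) | $I=6$, $\xi=1$ | $8.1\times10^{3}$ |

GD has asymptotic coefficient $\kappa/4$, but it uploads one vector per iteration instead of two. The limiting gain of four in Theorem 1 is therefore a gain of two in uploaded vectors.

## VI. Conclusions

We have determined the leading term of the worst-case complexity of the FL algorithm in [1], on both sides of a transition at $I\asymp(\ln\kappa)^{2/3}$. Below the transition, local computation gives a constant gain over GD. Above it, the complexity is proportional to $\kappa\min\{I,\kappa\}$. We have not determined the behavior inside the transition window, the exact constants for $I\in\{2,3\}$, or the sharp rates for other local step sizes.

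## Appendix A: Proof of Theorem 2

In all appendices, we divide the losses by $L$, so that $L=\delta=1$. We set $\mu=1/\kappa$ and $q=1-\mu$, and write $\mathbb E$ for the average over users.

A function is convex and $1$-smooth if and only if it is the Moreau envelope of a closed proper convex function [19]. Hence, for $\mu\in[0,1)$, the $1$-smooth $\mu$-strongly convex functions are exactly those of the form
$$f(x)=\tfrac\mu2|x|^2+q\min_u\big\{\psi(u)+\tfrac12|x-u|^2\big\},\qquad\nabla f(x)=x-q\,\mathrm{prox}(x),\tag{A.1}$$
with $\psi$ closed, proper, and convex. Here $\mathrm{prox}(x)$ is the minimizing $u$. It is characterized by $x-u\in\partial\psi(u)$ and is nonexpansive in $x$.

We first describe the output of the local iterations.

**Lemma 1.** *Let $\mu\in[0,1)$, and let $B$ be $1$-smooth and $\mu$-strongly convex with $B(0)=0$ and $\nabla B(0)=0$. Let $h^0=0$, $h^{i+1}=h^i+s-\nabla B(h^i)$, and $y=h^I-s$. Take any $M>0$ with $M\ge\sum_{i=0}^{I-2}q^i$. Then $|h^i|\le i|s|$,*
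$$\varphi:=\langle s,y\rangle-\frac{|y|^2}{qM}\ge0,$$
*and, for all $x$ and all $\theta\in[0,1]$,*
$$B(x)\le\tfrac12|x|^2-\theta\langle x,y\rangle+\frac{\theta^2}{2q}|y|^2+\theta\varphi.\tag{A.2}$$

*Proof:* Represent $B$ as in (A.1). Then $\mathrm{prox}(0)=0$ and $\psi\ge\psi(0)=0$. With $u_i=\mathrm{prox}(h^i)$, the iteration reads $h^{i+1}=s+qu_i$. Thus $|h^i|\le i|s|$ and $y=qu$, where $u=u_{I-1}$. We claim that
$$\psi(u)\le\langle s,u\rangle-|u|^2/M.\tag{A.3}$$
For $I=1$, we have $u=0$, so assume $I\ge2$. Put $d_i=u_i-u_{i-1}$ for $1\le i\le I-1$. The vector
$$h^i-u_i=s-\tfrac\mu2(u_i+u_{i-1})-\tfrac{1+q}2d_i$$
belongs to $\partial\psi(u_i)$. Summing the inequalities $\psi(u_i)-\psi(u_{i-1})\le\langle h^i-u_i,d_i\rangle$ gives
$$\psi(u)\le\langle s,u\rangle-\tfrac\mu2|u|^2-\tfrac{1+q}2\sum_i|d_i|^2.$$
Let $P_1=\sum_iq^{i-1}$ and $P_2=\sum_iq^{2(i-1)}=P_1(2-\mu P_1)/(1+q)$. Nonexpansiveness gives $|d_{i+1}|\le q|d_i|$, so $|d_i|/q^{i-1}$ is nonincreasing. Chebyshev's sum inequality with weights $q^{i-1}$ yields
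$$\sum_iq^{i-1}|d_i|\ge\frac{P_2}{P_1}\sum_i|d_i|\ge\frac{P_2}{P_1}|u|.$$
By the Cauchy–Schwarz inequality, $\sum_i|d_i|^2\ge P_2|u|^2/P_1^2$. Therefore $\psi(u)\le\langle s,u\rangle-|u|^2/P_1$, which proves (A.3).

By (A.3), $0\le q\psi(u)\le\varphi$. Evaluating the minimand in (A.1) at $\theta u$ and using $\psi(\theta u)\le\theta\psi(u)$ gives (A.2). □

Fix a global iteration, and write
$$s=-\xi g_n,\qquad h=w_{n+1}-w_n,\qquad\sigma_n=\Delta_n-\Delta_{n+1},$$
$$B_k(x)=F_k(w_n+x)-F_k(w_n)-\langle\nabla F_k(w_n),x\rangle .$$
Lemma 1 applies to each $B_k$, with $y_k=h_k-s$ and the corresponding $\varphi_k$. We have $h=s+\mathbb Ey_k$ and
$$\xi\sigma_n=\langle s,h\rangle-\xi\,\mathbb EB_k(h).\tag{A.4}$$

The value $M=\max\{m,4\}$ is admissible for every user. Taking $\theta=1/2$ in (A.2) gives
$$\mathbb EB_k(h)\le\tfrac12\langle s,h\rangle+\mathbb E\Big[\frac M8\cdot\frac{|y_k|^2}{qM}+\frac{\varphi_k}2\Big]\le\tfrac12|s|^2+\frac{M+4}8\,\mathbb E\langle s,y_k\rangle .$$
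Since $\langle s,y_k\rangle\ge0$ and $\xi\le8/(M+4)$, (A.4) gives $\xi\sigma_n\ge(1-\xi/2)|s|^2$. Together with $|g_n|^2\ge2\mu\Delta_n$, this proves (4). Finally, $1/(\xi_0(2-\xi_0))$ equals $1$ for $m\le4$, and equals $\frac m{16}+\frac12+\frac1m\le1+\frac m{16}$ for $m\ge4$. □

## Appendix B: Proof of Theorem 3

Let $I\ge4$, $M=I-1$, $\Lambda=I^2/(4M)$, and $\xi=2(1-\varepsilon)/\Lambda$ with $\varepsilon\in(0,\frac12]$. Then $\xi\le3/2$ and $3\le\xi I\le8$. Part (ii) corresponds to $I=6$ and $\varepsilon=1/10$.

The following lemma measures one global iteration relative to an arbitrary drift $v$.

**Lemma 2.** *For a vector $z$ and a number $\lambda\ge0$, put*
$$v=\lambda z,\qquad\beta=\lambda\big(\mathbb EB_k(z)+\tfrac12I^2|s|^2\big),\qquad X=\langle s-v/I,\,h-v\rangle+\beta .$$
*Then*
$$X\ge\max\{|s-v/I|^2,\ |h-v|^2/I\},\tag{B.1}$$
$$\varepsilon X\le\xi\sigma_n-\langle s,v\rangle-\langle v,h-v\rangle/I+2\beta.\tag{B.2}$$

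*Proof:* We use only convexity and smoothness, so Lemma 1 is applied with strong convexity parameter $0$. Let $\beta_k=\lambda(B_k(z)+\frac12I^2|s|^2)\ge0$. For $|x|\le I|s|$,
$$\langle\nabla B_k(x),v\rangle\le\lambda\big(B_k(z)-B_k(x)+\langle\nabla B_k(x),x\rangle\big)\le\lambda\big(B_k(z)+\tfrac12|x|^2\big)\le\beta_k.\tag{B.3}$$
The vector $\nu_k=s-y_k/M$ is the average of $\nabla B_k(h_k^i)$ over $1\le i\le M$. Hence $\langle\nu_k,v\rangle\le\beta_k$.

Put $\hat s=s-v/I$, $\hat y_k=y_k-Mv/I$, and $\hat h=h-v=\hat s+\mathbb E\hat y_k$. Then $\nu_k=\hat s-\hat y_k/M$ and
$$0\le\varphi_k=\langle\nu_k,y_k\rangle\le\langle\nu_k,\hat y_k\rangle+\beta_k .$$
Averaging gives
$$|\hat s|^2+\mathbb E\big[\varphi_k+|\hat y_k|^2/M\big]\le X.\tag{B.4}$$
This implies (B.1), because $|\hat h|^2\le I(|\hat s|^2+\mathbb E|\hat y_k|^2/M)$.

Take $\theta=I/(2M)$. Then $\theta^2M=\Lambda$, $\theta\le\min\{1,\Lambda/2\}$, and $h-v/2-\theta y_k=\hat h-\theta\hat y_k$. By (B.3) at $x=h$, followed by (A.2),
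$$B_k(h)\le B_k(h-v/2)+\tfrac12\beta_k\le\tfrac12|\hat h-\theta\hat y_k|^2+\theta\varphi_k+\tfrac12\beta_k .$$
Moreover,
$$\tfrac12|\hat h|^2-\theta\langle\hat h,\hat h-\hat s\rangle=\theta\langle\hat h,\hat s\rangle-\frac{|\hat h|^2}{2M}\le\frac\Lambda2|\hat s|^2.$$
Thus (B.4) gives $\mathbb EB_k(h)\le(\Lambda X+\beta)/2$. Substituting this bound and the identity $\langle s,h\rangle=X-\beta+\langle s,v\rangle+\langle v,\hat h\rangle/I$ into (A.4) proves (B.2). □

Taking $\lambda=0$ gives
$$\sigma_n\ge\varepsilon\xi|g_n|^2.\tag{B.5}$$
Hence $\Delta_n$ decreases geometrically, and all series below converge.

Let $S_n=\sum_{l\ge n}\Delta_l$. We use a standard observation on energy decay (cf. [20]). For $c\ge1$ and $\tau>0$,
$$S_n\le c\tau\Delta_0e^{-n/\tau}\ \text{ for all }n\quad\Longrightarrow\quad\Delta_n\le c\,\Delta_0e^{1-n/\tau}\ \text{ for all }n.\tag{B.6}$$
Indeed, the conclusion is trivial for $n\le\tau$, and otherwise $\tau\Delta_n\le S_{n-\lfloor\tau\rfloor}$.

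### A. Proof of Part (i)

In this part, $h_n=w_{n+1}-w_n$ and $s_n=-\xi g_n$ are indexed by time. For $n<0$, set $w_n=w_0$, $h_n=g_n=0$, and $\sigma_n=0$. For sequences, $\|\cdot\|$ and $(\cdot,\cdot)$ denote the norm and inner product of $\ell^2(\mathbb Z)$.

*Step 1: One time scale.* Fix $\lambda\in(0,\frac12]$ and $r=1-\lambda$. For $n\in\mathbb Z$, define
$$v_n=\lambda\sum_{i\ge0}r^ih_{n+i},\qquad v_n^-=\lambda\sum_{i\ge0}r^ih_{n-1-i}.$$
For $n\ge0$, apply Lemma 2 with
$$z=v_n/\lambda=\sum_{i\ge0}\lambda r^i(w_{n+1+i}-w_n),$$
and call the resulting quantities $X_n$ and $\beta_n$. Jensen's inequality gives
$$\lambda\,\mathbb EB_k(z)\le-\langle g_n,v_n\rangle-\lambda\sum_{i\ge0}r^i\sigma_{n+i}.$$
Put $Z=-(g,v)-\Delta_0$ and $b_\lambda=\sum_{l\ge0}r^{l+1}\sigma_l$. Summing over $n\ge0$ and using $\xi I\le8$, we obtain
$$\sum_{n\ge0}\beta_n\le Z+b_\lambda+32\lambda\|g\|^2.$$

Convexity between $w_n$ and the earlier iterates gives $-\langle g_n,v_n^-\rangle\le\lambda\sum_{i\ge0}r^i\sigma_{n-1-i}$. Hence $-(g,v^-)\le\Delta_0$, and so
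$$Z\le Y_\lambda:=|(g,v^--v)|.$$
Since $h_n-v_n=\frac r\lambda(v_n-v_{n+1})$, and $v_n=r^{-n}v_0$ for $n<0$, we also have
$$\sum_{n\ge0}\langle v_n,h_n-v_n\rangle\ge\frac r{2\lambda}|v_0|^2\ge\sum_{n<0}|v_n|^2.$$

Define $U_\lambda=\sum_{n\ge0}X_n+\frac1I\sum_{n<0}|v_n|^2$. Sum (B.2) over $n\ge0$, noting that $\sum_{n\ge0}(\xi\sigma_n-\langle s_n,v_n\rangle)=-\xi Z$ and $(2-\xi)Z\le2Y_\lambda$. Together with (B.1), this gives
$$\varepsilon U_\lambda\le2Y_\lambda+2b_\lambda+64\lambda\|g\|^2,\qquad\|h-v\|^2\le IU_\lambda.\tag{B.7}$$
Writing $v=Is-I(s-v/I)$ and using (B.1) again gives
$$\Delta_0=-(g,v)-Z\ge\xi I\|g\|^2-I\|g\|\sqrt{U_\lambda}-Y_\lambda.\tag{B.8}$$

*Step 2: Combining the time scales.* Let $J=\lfloor\frac14\log_2\kappa\rfloor$. The hypothesis on $\kappa$ implies $J\ge400I^{3/2}/\varepsilon^2$. Take $\lambda_j=2^{j-1-2J}$ for $1\le j\le J$, so that $\kappa^{-1/2}\le\lambda_j\le J^{-2}$.

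At frequency $\omega$, put $x=|1-e^{\mathrm i\omega}|$. The filters $h\mapsto v$ and $h\mapsto v^-$ have transfer functions
$$H=\frac\lambda{1-re^{\mathrm i\omega}},\qquad H^-=\frac{\lambda e^{-\mathrm i\omega}}{1-re^{-\mathrm i\omega}}.$$
Since $r\ge1/2$,
$$|H-H^-|=\frac{(1+r)\lambda x}{\lambda^2+rx^2}\le3\min\Big\{\frac x\lambda,\frac\lambda x\Big\},\qquad|1-H|^2=\frac{r^2x^2}{\lambda^2+rx^2}\ge\frac18\min\Big\{1,\frac{x^2}{\lambda^2}\Big\}.$$
For every $x>0$,
$$\Big(\sum_jj\min\Big\{\frac x{\lambda_j},\frac{\lambda_j}x\Big\}\Big)^2\le64\sum_jj\min\Big\{1,\frac{x^2}{\lambda_j^2}\Big\}.\tag{B.9}$$
To verify this, let $p$ be the number of indices with $\lambda_j\le x$. If $p\ge1$, the sum on the left is at most $2p+(2p+4)$, and the sum on the right is at least $p(p+1)/2\ge(p+1)^2/4$. If $p=0$, the two sums are at most $4x/\lambda_1$ and at least $x^2/\lambda_1^2$, respectively.

Let $\bar U$ and $\bar Y$ be the averages of $U_{\lambda_j}$ and $Y_{\lambda_j}$ with weights $2j/(J(J+1))$. Parseval's identity, (B.9), the Cauchy–Schwarz inequality, and the second part of (B.7) give
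$$\sum_jjY_{\lambda_j}\le24\sqrt8\,\|g\|\Big(I\sum_jjU_{\lambda_j}\Big)^{1/2},\qquad\text{and hence}\qquad\bar Y\le\frac{96}J\|g\|\sqrt{I\bar U}.$$
Put $b=b_{\lambda_1}$, which is the largest of the $b_{\lambda_j}$. Averaging the first part of (B.7) and solving the resulting quadratic inequality yields
$$\sqrt{\bar U}\le\frac{200\sqrt I}{\varepsilon J}\|g\|+\sqrt{2b/\varepsilon}.$$
Since $\bar Y\le I\|g\|\sqrt{\bar U}$, averaging (B.8) now gives
$$\Delta_0\ge\xi I\|g\|^2-2I\|g\|\sqrt{\bar U}\ge(\xi I-2\varepsilon)\|g\|^2-2I^2b/\varepsilon^2.$$
We have $\xi I-2\varepsilon\ge(1-\varepsilon)\xi I$ and $\|g\|^2\ge2\mu S_0$. Therefore
$$S_0\le\tau_0\big(\Delta_0+2I^2b/\varepsilon^2\big),\qquad\tau_0=\frac{\kappa I}{16(1-\varepsilon)^2(I-1)}.\tag{B.10}$$

*Step 3: Removing the boundary term.* Inequality (B.10) holds from every starting time $t$, with $b$ replaced by $b^{(t)}=\sum_{l\ge0}(1-\lambda_1)^{l+1}\sigma_{t+l}$. Moreover, $\sum_{t\ge n}b^{(t)}\le\Delta_n/\lambda_1\le\sqrt\kappa\,\Delta_n$. Thus some integer $t\in[n,n+\kappa^{3/4}]$ satisfies $b^{(t)}\le\kappa^{-1/4}\Delta_n$. For this $t$,
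$$S_n\le\kappa^{3/4}\Delta_n+S_t\le\tau_0\Big(1+\frac{16+2I^2/\varepsilon^2}{\kappa^{1/4}}\Big)\Delta_n\le(1+\varepsilon)\tau_0\Delta_n,$$
where we used $\tau_0\ge\kappa/16$ and $\kappa^{-1/4}\le2^{-J}\le2/J^2$.

With $\tau=(1+\varepsilon)\tau_0$, it follows that $S_0\le\tau\Delta_0$ and $S_{n+1}=S_n-\Delta_n\le(1-1/\tau)S_n$. Now (B.6) with $c=1$ proves (i). □

### B. Proof of Part (ii)

For $\xi=1$ and $I=6$, the update is $h=-\sum_{i=0}^5\mathbb E\nabla F_k(w_n+h_k^i)$. Put $R_n=|w_n-w^*|^2$. As in the perturbed strong convexity argument of [6], A1 and A2 at the point $w_n+h_k^i$ give
$$\langle\nabla F_k(w_n+h_k^i),w_n-w^*\rangle\ge F_k(w_n)-F_k(w^*)+\tfrac\mu2|w_n+h_k^i-w^*|^2-\tfrac12|h_k^i|^2.$$
Since $|h_k^i|\le i|g_n|$ and $\mu\sqrt{R_n}\le|g_n|$, the average of the right side is at least $\Delta_n+\frac\mu2R_n-(i+\frac{i^2}2)|g_n|^2$. Using $|h|^2\le36|g_n|^2$, we obtain
$$R_{n+1}\le R_n-12\Delta_n-6\mu R_n+121|g_n|^2.$$
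By (B.5), $|g_n|^2\le10\sigma_n$. Hence $V_n=R_n+1210\Delta_n$ satisfies
$$V_n-V_{n+1}\ge12\Delta_n+6\mu R_n\ge12\max\{\Delta_n,\mu R_n\}\ge V_n/\tau,\qquad\tau=\frac\kappa{12}+101.$$
Therefore $12S_n\le V_n\le V_0e^{-n/\tau}$, while $V_0\le(2\kappa+1210)\Delta_0\le24\tau\Delta_0$. Applying (B.6) with $c=2$ and using $2e<6$ completes the proof. □

## Appendix C: Proof of Theorem 4

### A. Proof of Part (i)

Take $d=1$. A user with loss $\mu w^2/2$ returns $(1+qm)s$, and a user with loss $w^2/2$ returns $s$. If a fraction $p$ of the users has the first loss and the rest have the second, then
$$w_{n+1}=\big(1-\xi(1-pq)(1+pqm)\big)w_n .$$
At $p=(m-1)/(2qm)\in[0,\frac12]$, the product $(1-pq)(1+pqm)$ equals $(m+1)^2/(4m)$. If $\xi>8m/(m+1)^2$, a nearby rational $p$ therefore makes $|w_n|$ strictly increasing, and $N=\infty$.

For the remaining $\xi$, take $p=1$. Then $w_{n+1}=(1-\xi\mu(1+qm))w_n$, and
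$$\xi\mu(1+qm)\le\frac{8\mu m}{m+1}\le x:=\frac{8(I-1)}{\kappa I}<1.$$
Thus $\Delta_n\ge(1-x)^{2n}\Delta_0$. The bound follows from $-\ln(1-x)\le x/(1-x)$. □

### B. Proof of Part (ii)

Fix $\varepsilon$. It suffices to prove the bound eventually along every sequence of parameters with
$$m\to\infty,\qquad\xi\le8/m,\qquad\xi\ln\kappa/\sqrt m\to0.$$
The symbols $o(\cdot)$ and $O(\cdot)$ refer to such a sequence and are uniform in all time indices. Note that $\xi\to0$ and $q\to1$.

*Step 1: The trajectory.* Put
$$\zeta=\xi\mu,\qquad\rho=1-(1+3\varepsilon)\zeta,\qquad J=\Big\lceil\log_2\frac1{1-\rho}\Big\rceil .$$
Then $2^J\le2/(1-\rho)\le2/\zeta$, and $\chi:=(J+1)\xi/\sqrt m\to0$. For $0\le j\le J$, define
$$\omega_j=\frac\pi{2^j},\qquad\lambda_j=\min\Big\{1,\max\Big\{\mu,\frac{2^{-j}}{\xi\sqrt m}\Big\}\Big\},\qquad r_j^2=\frac{16\zeta^22^j}{\lambda_j}.$$
Regard $\mathbb R\times\mathbb C^{J+1}$ as a real Euclidean space. Let $A=\mathrm{diag}(\varepsilon\mu,\lambda_0,\dots,\lambda_J)$, whose eigenvalues lie in $[\varepsilon\mu,1]$, and write $|x|_A^2=\langle x,Ax\rangle$. Define
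$$x_n=\rho^n\big(1,r_0e^{\mathrm i\omega_0n},\dots,r_Je^{\mathrm i\omega_Jn}\big),$$
$$w_n=x_n+Ax_n,\qquad g_n=\mu x_n+Ax_n,\qquad s_n=-\xi g_n,\qquad\bar z_n=\frac{w_{n+1}-w_n-s_n}{qm}.$$
Each of these vectors is obtained from its value at $n=0$ by the factor $\rho^n$ and a common rotation that commutes with $A$. We will construct losses for which $w_n$ is the trajectory of Algorithm 1.

*Step 2: Size estimates.* The definition of $\lambda_j$ gives
$$\sum_j2^j\lambda_j\le\frac4\xi+\frac\chi{\xi^2}=o(\xi^{-2}),\qquad\sum_j\frac{2^{-j}}{\lambda_j}\le2+\chi m=o(m).$$
Since $\lambda_j\ge\mu$, the complex coordinates contribute at most $64\zeta^2\sum_j2^j\lambda_j=o(\mu^2)$ to $|g_0|^2$. They contribute at most $32\zeta^22^{J+1}=o(\mu)$ to $\langle x_0,g_0\rangle$. Hence
$$|g_0|=(1+\varepsilon+o(1))\mu,\qquad\langle x_0,g_0\rangle=(1+\varepsilon+o(1))\mu.\tag{C.1}$$
Next, $|1-\rho e^{\mathrm i\omega_j}|\le1-\rho+\omega_j\le6\cdot2^{-j}$. This gives $|x_1-x_0|_A=O(\zeta)$ and
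$$|x_1-x_0|=o(\zeta\sqrt m),\qquad|\bar z_0|=o(\zeta/\sqrt m),\qquad|\bar z_0|_A=O(\zeta/m).\tag{C.2}$$
The real coordinate contributes at least $(1+\varepsilon)(1+3\varepsilon)\zeta^2$ to $\langle s_0,w_1-w_0\rangle$. Complex coordinate $j$ contributes $\xi(\mu+\lambda_j)(1+\lambda_j)r_j^2(1-\rho\cos\omega_j)\ge0$. Subtracting $|s_0|^2=((1+\varepsilon)^2+o(1))\zeta^2$, we eventually have
$$\langle s_0,\bar z_0\rangle\ge2\varepsilon\zeta^2/m.\tag{C.3}$$

*Step 3: Separation of the iterates.* For $n\ne l$, let
$$p=\min\{n,l\},\qquad W=|n-l|,\qquad D=\rho^{2p}\frac{1-\rho^W}{1-\rho},\qquad Q=|x_l-x_n|_A^2 .$$
Then $\rho^{2p}\le D\le W\rho^{2p}$. We claim that eventually
$$Q\ge16\zeta^2D.\tag{C.4}$$
If $W\le2^J$, choose $j\ge0$ with $2^{j-1}<W\le2^j$. Then $\cos(\omega_jW)\le0$, so coordinate $j$ alone gives $Q\ge16\zeta^22^j\rho^{2p}\ge16\zeta^2D$. If $W>2^J$, then $\rho^W\le1/e$, and the real coordinate gives
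$$Q\ge\varepsilon\mu(1-\rho^W)(1-\rho)D\ge\frac{\varepsilon}{2\xi}\zeta^2D.$$
This proves (C.4) once $\xi\le\varepsilon/32$.

*Step 4: The two losses.* Fix a horizon $T$, and add orthonormal directions $e_0,\dots,e_T$ that are orthogonal to the space above. Let $\alpha=\zeta\sqrt{\varepsilon/m}$. For the two users, labelled $\pm$, define
$$u_n=x_n\mp\zeta\rho^ne_n,\qquad a_n=Ax_n\pm\zeta\rho^ne_n,\qquad z_n=\bar z_n\pm\alpha\rho^ne_n,\qquad\nu_n=s_n-z_n .$$
By (C.2) and (C.3), eventually
$$\langle\nu_n,z_n\rangle=\rho^{2n}\big(\langle s_0,\bar z_0\rangle-|\bar z_0|^2-\alpha^2\big)\ge0.\tag{C.5}$$
Let $F_\pm$ be given by (A.1) with $\psi_\pm=\max_{0\le n\le T}\ell_n$, where
$$\ell_n(u)=\langle a_n,u\rangle-\tfrac12|x_n|_A^2+\max\{0,\langle\nu_n,u-u_n\rangle\}.$$
Both losses satisfy A1 and A2.

We claim that $\ell_l$ attains the maximum at $u=u_l+tz_l$ for every $t\in[0,m]$. For $n\ne l$, direct substitution gives
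$$\begin{aligned}\ell_l(u)-\ell_n(u)\ge{}&\tfrac12Q+t\langle A(x_l-x_n),\bar z_l\rangle+\rho^{2l}(t\zeta\alpha-\zeta^2)\\&-\max\{0,\langle s_n-\bar z_n,\ x_l-x_n+t\bar z_l\rangle\}.\end{aligned}\tag{C.6}$$
Here we dropped the nonnegative last term of $\ell_l$, and the term $-\alpha\zeta\rho^{2n}$ inside the maximum in $\ell_n$. Four terms remain to be estimated.

1. By (C.2) and $t\le m$,
$$t|\langle A(x_l-x_n),\bar z_l\rangle|\le\tfrac14Q+t^2|\bar z_l|_A^2\le\tfrac14Q+t\rho^{2l}O(\zeta^2/m).$$

2. We have $|\rho^{2n}-\rho^{2l}|\le2(1-\rho)D$ and $\mu|x_l-x_n|^2\le Q/\varepsilon$. Thus (C.1) and $(1+\varepsilon)(1+3\varepsilon)<2$ give
$$\langle s_n,x_l-x_n\rangle=\tfrac\xi2\big[(\rho^{2n}-\rho^{2l})\langle x_0,g_0\rangle+\mu|x_l-x_n|^2+Q\big]\le2\zeta^2D+o(Q).$$

3. The triangle inequality along the trajectory and (C.2) give
$$|\bar z_n|\,|x_l-x_n|\le|\bar z_0|\,|x_1-x_0|\,D=o(\zeta^2D).$$

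4. Since $\rho^{n+l}\le\rho^{2l}+(1-\rho)D$ and $\sqrt m\,(1-\rho)\to0$,
$$t|s_n-\bar z_n|\,|\bar z_l|=t\rho^{n+l}o(\zeta^2/\sqrt m)\le t\rho^{2l}o(\zeta^2/\sqrt m)+o(\zeta^2D).$$

Substituting these estimates into (C.6) and using $\rho^{2l}\le D$, we obtain
$$\ell_l(u)-\ell_n(u)\ge\big(\tfrac14-o(1)\big)Q-(3+o(1))\zeta^2D+t\rho^{2l}\frac{\zeta^2}{\sqrt m}\big(\sqrt\varepsilon-o(1)\big).$$
By (C.4), the right side is eventually nonnegative, uniformly in $n$, $l$, $t$, and $T$. This proves the claim. Together with (C.5), it shows that
$$a_n\in\partial\psi_\pm(u_n),\qquad a_n+\nu_n\in\partial\psi_\pm(u_n+tz_n)\quad\text{for }0\le t\le m.\tag{C.7}$$

*Step 5: Algorithm 1 follows the trajectory.* By (A.1), $a\in\partial\psi_\pm(u)$ implies $\nabla F_\pm(u+a)=\mu u+a$. Since $u_n+a_n=w_n$, (C.7) gives, for $0\le t\le m$,
$$\nabla F_\pm(w_n)=g_n\pm q\zeta\rho^ne_n,\qquad\nabla F_\pm(w_n+\nu_n+tz_n)-\nabla F_\pm(w_n)=\nu_n+\mu tz_n .$$
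In particular, $\nabla F(w_n)=g_n$. The first local iterate is $s_n=\nu_n+z_n$. For $0\le t\le m$, a local step sends $\nu_n+tz_n$ to $\nu_n+(1+qt)z_n$. By induction,
$$h_\pm^i=\nu_n+(1+q+\dots+q^{i-1})z_n,\qquad1\le i\le I,$$
because the coefficient of $z_n$ is at most $m$ for $i\le I-1$. Hence $h_\pm^I=s_n+qmz_n$. The average over the two users is $s_n+qm\bar z_n=w_{n+1}-w_n$, as required.

*Step 6: The iteration count.* By (C.1), eventually $\Delta_0\le|g_0|^2/(2\mu)\le e^{4\varepsilon}\mu/2$. Now keep the parameters and $n$ fixed, and let $T\to\infty$. The minimizer of the constructed loss satisfies $|w^*|\le|w_T|+\kappa|g_T|\to0$. Since $\Delta_n\ge\frac\mu2|w_n-w^*|^2$ and $|w_n|\ge\rho^n$, the supremum of $\Delta_n/\Delta_0$ over these instances is at least $e^{-4\varepsilon}\rho^{2n}$.

A guarantee of accuracy $\epsilon_0\le1/2$ therefore requires
$$2n\ln\frac1\rho\ge\ln\frac1{\epsilon_0}-4\varepsilon\ge(1-6\varepsilon)\ln\frac1{\epsilon_0}.$$
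Eventually $\ln(1/\rho)\le(1+4\varepsilon)\xi/\kappa$, which proves (ii). □

In [1], assumptions A1 and A2 are stated through Hessians. The lower bound also holds in that form. Convolution with a smooth kernel of small support preserves A1 and A2, and it changes the minimizer and any finite part of the trajectory arbitrarily little.

## References

[1] Z. Yang, M. Chen, W. Saad, C. S. Hong, and M. Shikh-Bahaei, "Energy efficient federated learning over wireless communication networks," *IEEE Trans. Wireless Commun.*, 2021, arXiv:1911.02417.

[2] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *Proc. ICML*, 2014.

[3] S. J. Reddi, J. Konečný, P. Richtárik, B. Póczós, and A. Smola, "AIDE: Fast and communication efficient distributed optimization," arXiv:1608.06879, 2016.

[4] C. T. Dinh et al., "Federated learning over wireless networks: Convergence analysis and resource allocation," *IEEE/ACM Trans. Netw.*, 2021, arXiv:1910.13067.

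[5] Y. Chen, Z. Zhao, W. Xu, Z. Zhang, and Z. Yang, "Federated unlearning over wireless networks," arXiv:2608.09090, 2026.

[6] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[7] A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani, "Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients," in *Proc. NeurIPS*, 2021.

[8] Z. Wang and Y. Wang, "Local updates in distributed optimization: Provable acceleration and topology effects," arXiv:2601.03442, 2026.

[9] X. Jiang, A. Rodomanov, and S. U. Stich, "Stabilized proximal-point methods for federated optimization," in *Proc. NeurIPS*, 2024.

[10] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, "SCAFFOLD under Hessian similarity: Sharp convergence rates," arXiv:2610.35663, 2026.

[11] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!" in *Proc. ICML*, 2022.

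[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NIPS*, 2015.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case convergence rates of the proximal gradient method for composite convex minimization," *J. Optim. Theory Appl.*, vol. 178, 2018.

[14] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[15] S. Wang, J. Carrasco, and W. P. Heath, "Phase limitations of Zames–Falb multipliers," arXiv:1704.02484, 2017.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[17] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

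[18] D. Pasechnyuk-Vilensky and M. Takáč, "Exact (non-)accelerations of heavy-ball discretizations," arXiv:2611.13584, 2026.

[19] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, 1965.

[20] V. Komornik, *Exact Controllability and Stabilization: The Multiplier Method*. Masson and Wiley, 1994.
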